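# Exponential lower bounds on the size of exact Lax-Oleinik-type formulas for certain weakly coupled optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Darbon and Meng solved $n$-dimensional optimal control problems with a box constraint on the velocity by a Lax-Oleinik-type formula in $n$ variables. Their quadratic running cost must be aligned with the box. We determine how large exact formulas become when this alignment is perturbed. We take the unit cube, a fixed quadratic initial cost, and a cost matrix $M$ with unit diagonal and $\|M-I\|_F^2<\varepsilon\le1$. The value function is then the infimum of a piecewise cubic function of $O(n^2 9^{\varepsilon n})$ variables. Conversely, once $\varepsilon n$ exceeds an absolute constant, there is an open set of such matrices for which any representation as the infimum of a semialgebraic function of degree $d\ge2$ in $N$ variables has $N\log d=\Omega(2^{\varepsilon n/13})$. Thus piecewise cubic formulas with polynomially many variables exist for all these matrices if and only if $\varepsilon=O(\log n/n)$. We also obtain bounds for alternating infima and suprema, which match up to constants in the exponent and polynomial factors, and an exponential lower bound for exact solvers built from elementary functions. The lower bounds use no complexity-theoretic hypothesis. They concern exact representation, not approximation.

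## 1 Introduction

Optimal control problems in trajectory planning and robotics often have many state variables. A basic model is

$$
V(x,t)=\min\Big\{\int_0^t \ell(\gamma(s))\,ds+\Phi(\gamma(0)) : \gamma(t)=x,\ \dot\gamma(s)\in A\ \text{a.e.}\Big\},
$$

with running cost $\ell$, initial cost $\Phi$, and a compact convex set $A\subset\mathbb R^n$ of velocities. Under standard assumptions [2], $V$ is the viscosity solution of the Hamilton-Jacobi partial differential equation (HJ PDE)

$$
\partial_tV+\max_{v\in A}\langle v,\nabla_xV\rangle-\ell(x)=0,\qquad V(\cdot,0)=\Phi .
$$

When $\ell$ is constant, the Lax-Oleinik and Hopf formulas reduce the evaluation of $V$ to optimization in $\mathbb R^n$, which leads to grid-free solvers [9]. For state-dependent problems, the generalized formulas of [8,16] still involve characteristic curves or a minimization over functions.

Chen, Darbon and Meng [7] found a state-dependent class with a finite-dimensional formula. They take $\ell(x)=\frac12\langle x,Mx\rangle$, constrain $P^T\dot\gamma$ to a box, and assume $M=PP^T$. Then $V$ is the infimum, over $n$ variables, of $\Phi$ plus an explicit piecewise cubic function. For $M=P=I$ and isotropic quadratic $\Phi$, they evaluate $V$ exactly with $\Theta(n)$ arithmetic operations, comparisons and square roots.

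In coordinates adapted to the box, the assumption $M=PP^T$ says that the cost matrix is the identity. Other positive definite matrices still give convex problems with the same dynamics. One may therefore hope for a similar formula, at least near the identity, perhaps with more variables, additional suprema, or special functions.

In this paper, we show how far such an extension can go. Consider the unit cube, the quadratic initial cost used in the experiments of [7], and all matrices with unit diagonal and $\|M-I\|_F^2<\varepsilon\le1$. In the worst case, a piecewise cubic formula with $\omega$ nested infima and suprema needs

$$
2^{\Theta(\varepsilon n/\omega)}
$$

variables per block, up to factors polynomial in $n$. There is also a threshold for the individual entries. If all off-diagonal entries are at most $1/n$ in absolute value, then $O(n^2)$ variables suffice. If entries up to $(1+\varepsilon)/n$ are allowed, for any fixed $\varepsilon>0$, a single infimum can require exponentially many. The obstruction is that $V$, although semialgebraic, can have doubly exponential algebraic degree on an open set where it is analytic.

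The lower bounds for HJ PDEs that we know of concern approximation. Gaubert, McEneaney and Qu [13] bound the number of quadratic max-plus basis functions, and Ancona, Cannarsa and Nguyen [1] bound the metric entropy of sets of solutions. Neither excludes a short formula with auxiliary variables. We are not aware of an earlier superpolynomial lower bound for such formulas in this setting.

Several ingredients come from other areas. Algebraic degree was used as an obstruction to exact solution by Bajaj [3], and to small semidefinite representations by Gouveia, Parrilo and Thomas [14] and by Fawzi and Safey El Din [11]. Our use of quantifier elimination follows [14]. Our complexity measure adapts to derivatives the dimension argument of Shoup and Smolensky [21] (see also [15]), who likewise exploit independent square roots. Separated scales are known to produce exponentially many breakpoints in parametric optimization [17,18], and diagonal dominance is known to give short pivoting paths [19]. The upper bound with alternations uses Savitch's recursion [20], in the quantified form familiar from [10]. Our main new step is a control problem in which $2q+7$ weakly interacting coordinates generate $2^q$ independent square roots.

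Section 2 defines the problem and the size of a formula, and proves the upper bounds. Section 3 proves the lower bounds. There, Section 3.1 constructs a cascade of one-dimensional problems, Section 3.2 embeds it in one high-dimensional problem, and Sections 3.3 and 3.4 derive the bounds. Section 4 concludes. Some computations and the convergence proofs are in the Appendix.

## 2 Representation formulas

Let $n\ge2$, and let $M$ be a symmetric positive definite $n\times n$ matrix with unit diagonal. Write $\mathbf 1=(1,\dots,1)$ and fix $\Phi(u)=\frac12\|u-\mathbf 1\|^2$. We study

$$
V_M(x,t)=\min\Big\{\int_0^t\tfrac12\langle\gamma,M\gamma\rangle\,ds+\Phi(\gamma(0)):\ \gamma(t)=x,\ \dot\gamma\in[-1,1]^n\ \text{a.e.}\Big\}, \tag{1}
$$

where $\gamma$ is Lipschitz. The corresponding HJ PDE is

$$
\partial_tV+\|\nabla_xV\|_1-\tfrac12\langle x,Mx\rangle=0,\qquad V(\cdot,0)=\Phi.
$$

For $0<\varepsilon\le1$, let $\mathcal M(\varepsilon)$ be the set of symmetric matrices with unit diagonal and $\sum_{i\ne j}M_{ij}^2<\varepsilon$. These matrices are positive definite. We regard $\mathcal M(\varepsilon)$ as an open subset of $\mathbb R^{n(n-1)/2}$. All logarithms have base 2.

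By compactness and strict convexity, (1) has a unique minimizer $\gamma$. Set

$$
v=\dot\gamma,\qquad p(s)=\gamma(0)-\mathbf 1+\int_0^sM\gamma .
$$

The derivative of the cost towards another feasible trajectory, with velocity $\tilde v$, is $-\int_0^t\langle p,\tilde v-v\rangle$. Hence

$$
\ddot p=Mv\ \text{ a.e.},\qquad v_i=\operatorname{sign}p_i\ \text{ a.e. on }\{p_i\neq0\},\qquad \ddot p_i=0\ \text{ a.e. on }\{p_i=0\}. \tag{2}
$$

The last statement holds for every $C^{1,1}$ function. The map $(M,x)\mapsto V_M(x,t)$ is continuous, because the cost is locally Lipschitz in $(M,x)$, uniformly in $v$.

### 2.1 Size of a formula

A function $F:\mathbb R^k\to[-\infty,+\infty]$ is *semialgebraic of degree at most $d$* if $\{(z,c):F(z)<c\}$ is a finite Boolean combination of sets $\{Q>0\}$, where each $Q$ is a real polynomial of degree at most $d$.

**Definition 1.** A function $g$ has a *formula of type $(\omega,N,d)$* on $U\subset\mathbb R^n$ if

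$$
g(x)=\operatorname*{op}_{z_1\in\mathbb R^N}\cdots\operatorname*{op}_{z_\omega\in\mathbb R^N}F(x,z_1,\dots,z_\omega)\qquad\forall x\in U,
$$

where $\omega,N\ge1$, each op is an infimum or a supremum, and $F$ is semialgebraic of degree at most $d$.

The function $F$ need not be convex. It may have any number of pieces and arbitrary real coefficients, and it may depend on $M$ in any way. Constraints are expressed through infinite values.

The formula of [7] for $V_I(\cdot,t)$ has type $(1,n,3)$. A minimum of finitely many formulas of type $(1,N,d)$ has the same type, so min-plus combinations cost nothing. A semidefinite program with $N$ variables, matrices of order $k\ge 2$, and a constant term affine in $x$ has type $(1,N,k)$.

To include transcendental functions, we use a second standard notion [12].

**Definition 2.** Analytic functions $\varphi_1,\dots,\varphi_N$ on an open subset of $\mathbb R^n$ form a *Noetherian chain of length $N$ and degree $d$* if every $\partial\varphi_j/\partial x_i$ is a polynomial of degree at most $d$ in $(x,\varphi_1,\dots,\varphi_N)$.

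### 2.2 Upper bounds

Call row $i$ of $M$ *dominant* if $\sum_{j\neq i}|M_{ij}|\le1$. Let $k(M)$ be the number of rows that are not dominant.

**Proposition 1.** *Assume that $k(M)=0$ or $M\in\mathcal M(1)$. Then the optimal trajectory of (1) is piecewise affine with at most $(2n+1)\,9^{k(M)}$ pieces.*

*Proof.* Write $\ddot p_i=v_i-g_i$, where $g_i=-\sum_{j\ne i}M_{ij}v_j$.

If row $i$ is dominant, then $|g_i|\le1$. By (2), $|p_i|$ is convex on each component of $\{p_i\ne0\}\cap(0,t)$. It cannot vanish at both ends of a component, so each component has $0$ or $t$ as an endpoint. Hence $(0,t)$ splits into at most $2n+1$ open intervals on which $\operatorname{sign}p_i\in\{-1,0,1\}$ is constant for every dominant row $i$.

Suppose that $k(M)=0$. On such an interval, (2) prescribes $v_i$ when $p_i\neq0$ and gives $(Mv)_i=0$ otherwise. Principal submatrices of $M$ are invertible, so $v$ is constant there.

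Now let $M\in\mathcal M(1)$. For $\sigma=\pm1$, call $(i,\sigma)$ *undecided* on an open interval $J$ if $\sigma p_i>0$ at some but not all points of $J$. On each interval above, at most $2k(M)$ pairs are undecided. A decided pair stays decided on subintervals. By induction, it suffices to show the following. If $v$ is not a.e. constant on $J$, then some undecided pair becomes decided after $J$ is cut into at most three intervals.

Let $l_j$ and $u_j$ be the essential infimum and supremum of $v_j$ on $J$, and let $\Delta_j=u_j-l_j$. Since $\Delta\ne0$ and $\|M-I\|_F<1$, some index $i$ satisfies

$$
\sum_{j\ne i}|M_{ij}|\Delta_j<\Delta_i .
$$

The essential oscillation of $g_i$ on $J$ is then less than $\Delta_i$. So $\operatorname{ess\,sup}g_i<u_i$ or $\operatorname{ess\,inf}g_i>l_i$. The two cases are symmetric, and we assume the first.

On a set of positive measure, we have $v_i>g_i$ and $v_i>l_i\ge-1$. By (2), $p_i>0$ a.e. on this set. Since $\Delta_i>0$, the function $p_i$ is not positive on all of $J$. Thus $(i,+1)$ is undecided. Moreover, $\ddot p_i=1-g_i>0$ a.e. on $\{p_i>0\}\cap J$, so each component of this set shares an endpoint with $J$. Cutting $J$ at their other endpoints, of which there are at most two, decides $(i,+1)$. ∎

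**Proposition 2.** *Assume that $k(M)=0$ or $M\in\mathcal M(1)$, and let $L=(2n+1)9^{k(M)}$. For every $t>0$ and every integer $\ell\geq1$, the function $V_M(\cdot,t)$ has formulas on $\mathbb R^n$ of types*

$$
\big(1,\ (n+1)L,\ 3\big)\qquad\text{and}\qquad\big(2\ell,\ (2n+2)(\lceil L^{1/\ell}\rceil+1),\ 3\big).
$$

*If $M\in\mathcal M(\varepsilon)$, then $k(M)\le\varepsilon n$. The map $(M,x)\mapsto V_M(x,1)$ is semialgebraic on $\mathcal M(1)\times\mathbb R^n$.*

*Proof.* The running cost of the affine path from $u$ to $z$ in time $\tau$ is

$$
C(u,z,\tau)=\tfrac{\tau}{6}\big(\langle u,Mu\rangle+\langle u,Mz\rangle+\langle z,Mz\rangle\big)\quad\text{if }\|z-u\|_\infty\le\tau .
$$

Set $C=+\infty$ otherwise. By Proposition 1,

$$
V_M(x,t)=\min\Big\{\Phi(z_0)+\sum_{j=1}^LC(z_{j-1},z_j,\tau_j):\ z_L=x,\ \sum_j\tau_j=t\Big\}. \tag{3}
$$

This is the first formula. With $(2n+1)9^n$ in place of $L$, it holds throughout $\mathcal M(1)$, and the Tarski-Seidenberg theorem gives the last assertion. By the Cauchy-Schwarz inequality, a row that is not dominant contributes more than $1/n$ to $\|M-I\|_F^2$. Hence $k(M)\le\varepsilon n$.

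For the second formula, let $B=\lceil L^{1/\ell}\rceil$. Call $\chi=(u,z,\tau,c)\in\mathbb R^{2n+2}$ *$j$-valid* if some feasible path with at most $B^j$ affine pieces joins $u$ to $z$ in time $\tau$ with running cost at most $c$. A *split* of $\chi$ is a list of $B$ tuples whose endpoints link $u$ to $z$, whose times sum to $\tau$, and whose costs sum to $c$. A tuple is $j$-valid exactly when it has a split into $(j-1)$-valid tuples.

Let $\Psi_0$ be the statement that $\chi_0$ is $0$-valid. Let $\Psi_j$ be the statement

$$
S_j\text{ is a split of }\chi_j,\quad\text{and}\quad(\chi_{j-1}\in S_j\Rightarrow\Psi_{j-1}).
$$

These are quantifier-free conditions of degree at most 3. The tuple $\chi_\ell=(u,x,t,c)$ is $\ell$-valid if and only if

$$
\exists S_\ell\,\forall\chi_{\ell-1}\cdots\exists S_1\,\forall\chi_0\ \ \Psi_\ell .
$$

Set $F=\Phi(u)+c$ where $\Psi_\ell$ holds, and $F=+\infty$ elsewhere. Replace $\exists$ by inf and $\forall$ by sup, and add $(u,c)$ to the first block. Since $B^\ell\ge L$, the result equals $V_M(x,t)$. ∎

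## 3 Lower bounds

Our main result shows that the exponential factor in Proposition 2 is necessary, even for formulas that hold only locally and at a single time.

**Proposition 3.** *There are absolute constants $K$ and $C_0$ with the following property. Let $0<\varepsilon\le1$ and $\varepsilon n\ge K$. Then there are nonempty open sets*

$$
\mathcal O\subset\{M\in\mathcal M(\varepsilon):\ |M_{ij}|<(1+\varepsilon)/n\ \ \forall i\ne j\}\qquad\text{and}\qquad U\subset\mathbb R^n
$$

*such that, for every $M\in\mathcal O$, the function $g=V_M(\cdot,1)$ is analytic on $U$, and the following hold for every nonempty open $U'\subset U$ and every $d\ge2$.*

1. *If a nonzero polynomial $Q$ satisfies $Q(x,g(x))=0$ on $U'$, then $\log\deg Q\ge2^{\varepsilon n/13}$.*
2. *If $g$ has a formula of type $(\omega,N,d)$ on $U'$, then $(C_0N)^\omega\log d\ge2^{\varepsilon n/13}$.*
3. *If $g$ belongs to a Noetherian chain of length $N$ and degree $d$ on $U'$, then $N\log d\ge2^{\varepsilon n/13}$.*

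The proof is completed in Section 3.4.

### 3.1 One-dimensional problems

In this section, $\|\cdot\|$ is the norm of $L^2(0,1)$. Define

$$
G(f;y)=\tfrac12\|y-f\|^2+\tfrac12y(0)^2 .
$$

We call $y$ the *fit of $f$ with terminal value $\beta$* if it minimizes $G(f;\cdot)$ among nondecreasing Lipschitz functions on $[0,1]$ with $y(1)=\beta$. This is a version of isotonic regression, and case (c) below is the classical pooling rule [4].

**Lemma 1.** *Let $f$ be Lipschitz. In each of the following cases, $y$ is the fit of $f$ with terminal value $\beta$.*

*(a) $\beta\le\min(0,\min f)$ and $y\equiv\beta$.*

*(b) $f(s)=s$, $0<\beta<1$, and $y(s)=\min(s,\beta)$.*

*(c) $f(0)=0$, $\beta=f(1)$, and $f'\ge0$ a.e. outside finitely many disjoint closed intervals in $(0,1)$, called pools. On each pool, $f$ is first nondecreasing, then nonincreasing, then nondecreasing, and both endpoint values equal the mean of $f$ over the pool. The function $y$ equals this mean on each pool and equals $f$ elsewhere.*

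*Proof.* In each case $y$ is admissible. Let $\pi(s)=y(0)+\int_0^s(y-f)$. Then $\pi\le0$ and $\pi y'=0$ a.e. In case (c), this holds because $y-f$ has zero integral on each pool and is first nonpositive and then nonnegative there. The derivative of $G(f;\cdot)$ at $y$ towards an admissible $\tilde y$ is

$$
-\int\pi(\tilde y'-y')=-\int\pi\tilde y'\ge0 .
$$

Convexity completes the proof. ∎

A *cascade* of length $m$ consists of constants $c_{kj}$ for $0\le j<k\le m$ and affine functions $\beta_1(\theta),\dots,\beta_m(\theta)$ of a real parameter. Starting from $y_0(s)=1+s$, it defines $y_k$ as the fit of

$$
f_k=\sum_{0\le j<k}c_{kj}y_j \tag{4}
$$

with terminal value $\beta_k(\theta)$. We write $\tilde y_m$ for the fit of $f_m$ with terminal value $\beta_m(\theta)-2$, and set

$$
W(\theta)=G(f_m;y_m)-G(f_m;\tilde y_m).
$$

The parameter $\theta$ enters only through the terminal values.

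**Lemma 2.** *For every integer $q\ge1$, there are a cascade of length $m=2q+7$ and an interval $\Theta=(1,1+\eta)$ with the following properties. For $\theta\in\Theta$, all the fits above exist and have slopes at most 2, and*

$$
W(\theta)=P(\theta)-\frac{8h^3}{3}\sum_{a\in\mathcal A}\Big(\theta\big(3+(2-3a)(\theta-1)\big)\Big)^{3/2}. \tag{5}
$$

*Here $P$ is a polynomial, $h=2^{-q-1}/3$, $\mathcal A$ is a set of $2^q$ odd integers, and the radicands are positive on $\Theta$.*

*Proof.* Let $y_1\equiv-1$, the fit of $0$ with terminal value $-1$. Then $s=y_0+y_1$ is available in all later combinations (4).

Divide $[0,1]$ into $2^j$ equal cells, and let $E_j$ be the union of their middle thirds. Let $E_j^\theta$ be the image of $E_j$ under $s\mapsto\frac12+\theta(s-\frac12)$, and set

$$
S_j^\theta(s)=|E_j^\theta\cap[0,s]|.
$$

We take $\theta$ close to 1, depending on $q$. By Lemma 1(b), two fits produce

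$$
S_0^\theta(s)=\min\big(s,\tfrac12+\tfrac\theta6\big)-\min\big(s,\tfrac12-\tfrac\theta6\big).
$$

Each further fit doubles the number of intervals. To see this, dilate every component of $E_j^\theta$ by the factor 2 about its center. A middle third $[\frac13,\frac23]$ becomes $[\frac16,\frac56]$, and the two added intervals are the middle thirds of the two half cells. So the dilated intervals are disjoint, lie in $(0,1)$, and have union $E_j^\theta\cup E_{j+1}^\theta$.

The function $s-2S_j^\theta$ has slope $-1$ on $E_j^\theta$ and slope $1$ elsewhere. By symmetry about their centers, the dilated intervals are pools for it. By Lemma 1(c), its fit with terminal value $1-2\theta/3$ is

$$
s-S_j^\theta-S_{j+1}^\theta .
$$

Thus $S_{j+1}^\theta$ is a linear combination of $y_0$ and the fits constructed so far, with coefficients independent of $\theta$.

In this way we obtain $S_{q+1}^\theta$ with $q+3$ fits. A second copy of the construction, with the parameter frozen at 1, gives $S_q^1$ with $q+2$ fits. Finally, let

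$$
f_m=s+S_q^1-2S_{q+1}^\theta,\qquad\beta_m(\theta)=f_m(1)=\tfrac43-\tfrac23\theta . \tag{6}
$$

The total length is $1+(q+3)+(q+2)+1=2q+7$.

The displacement of $E_{q+1}^\theta$ relative to $E_q^1$ varies from cell to cell. As a result, the pools of $f_m$ are determined by $2^q$ different quadratic equations. We solve them and derive (5) in Appendix A. ∎

### 3.2 High-dimensional case

We now realize the cascade of Lemma 2 inside problem (1). Let $n=m+r$ with $r\ge5m$. The last $r$ coordinates will move at full speed and pull the first $m$ coordinates close to their speed limit. The amount by which one of the first $m$ coordinates lags behind is nondecreasing in time, and it will play the role of a fit.

For $\delta>0$, define the symmetric matrix $M^\delta$ with unit diagonal by

$$
M^\delta_{kj}=-c_{kj}\delta^{k-j}\quad(1\le j<k\le m),\qquad M^\delta_{kl}=-\frac{\nu_k}{r}\quad(k\le m<l), \tag{7}
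$$

where

$$
\nu_k=\sum_{j=1}^mM^\delta_{kj}-c_{k0}\delta^k .
$$

The off-diagonal entries among the last $r$ coordinates are zero. As $\delta\to0$, we have $\nu_k\to1$, and so

$$
\|M^\delta-I\|_F^2\to\frac{2m}{r},\qquad\max_{i\ne j}|M^\delta_{ij}|\to\frac1r . \tag{8}
$$

Define the terminal position $x^\delta(\theta)$ by

$$
x^\delta_k(\theta)=2-\delta^k\beta_k(\theta)\quad(k\le m),\qquad x^\delta_l(\theta)=2\quad(l>m).
$$

Let $\tilde x^\delta(\theta)$ be the same point with $\beta_m-2$ in place of $\beta_m$. As $\theta$ varies, the two points move along parallel lines.

**Lemma 3.** *For every $\theta\in\Theta$,*

$$
\lim_{\delta\to0}\ \delta^{-2m}\Big(V_{M^\delta}(x^\delta(\theta),1)-V_{M^\delta}(\tilde x^\delta(\theta),1)\Big)=W(\theta).
$$

The proof is in Appendix B.1.

### 3.3 Products of derivatives

We need a measure that is small for functions with short formulas, is large for $W$, and can be carried through the limit in Lemma 3. Let $R\ge2$ be an integer. For an analytic function $g$ on an interval, define

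$$
\Gamma_R(g)=\dim\operatorname{span}_{\mathbb R}\Big\{\prod_{i\in S}g^{(i)}:\ S\subset\{0,\dots,R-1\}\Big\}.
$$

This number does not change if $g$ is restricted to a subinterval or multiplied by a nonzero constant.

**Lemma 4.** *Let $g,g_1,g_2$ be analytic on an interval.*

*(a) $\Gamma_R(g_1-g_2)\le\Gamma_R(g_1)\Gamma_R(g_2)$.*

*(b) If $g$ is a component of a solution of an autonomous system of $N$ differential equations $\varphi'=X(\varphi)$, with $X$ polynomial of degree at most $d\ge1$, then $\Gamma_R(g)\le(R^2d)^N$.*

*(c) If $Q(\theta,g(\theta))\equiv0$ for a nonzero polynomial $Q$ of degree at most $D$, then $\Gamma_R(g)\le(2R^2D)^3$.*

*Proof.* For (a), expand each product for $g_1-g_2$. Up to sign, every term is a product for $g_1$ times a product for $g_2$.

For (b), $g^{(i)}$ is a polynomial in $\varphi$ of degree at most $(i+1)d$. Every product therefore has degree at most $R(R+1)d/2<R^2d$. Such polynomials form a space of dimension at most $(R^2d)^N$.

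For (c), take $Q$ of minimal degree and denote partial derivatives by subscripts. The polynomial $Q_2$ is nonzero and has smaller degree, so $\psi=1/Q_2(\theta,g)$ is defined on a subinterval. There,

$$
\theta'=1,\qquad g'=-Q_1\psi,\qquad\psi'=-\psi^2(Q_{21}-Q_{22}Q_1\psi).
$$

Apply (b) with $N=3$ and $d=2D$. ∎

**Lemma 5.** *Let $q\ge2$ and $R=2^{q-1}$. The function $W$ in (5) satisfies $\Gamma_R(W)=2^R$.*

*Proof.* Write $W=P+\sum_{a\in\mathcal A}w_a$, where $|\mathcal A|=2R$. The radicand of $w_a$ has simple zeros at $0$ and at

$$
\theta_a=\frac{3a+1}{3a-2}.
$$

The numbers $\theta_a$ are distinct and nonzero. Analytic continuation along a complex loop around $\theta_a$ alone changes the sign of $w_a$ and fixes the other terms.

In particular, the $w_a$ are linearly independent. They are analytic, so the Wronskian of any $R$ of them is not identically zero. Fix $\theta_0\in\Theta$ at which none of these Wronskians vanishes, and put

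$$
u_a=(w_a,w_a',\dots,w_a^{(R-1)})(\theta_0).
$$

Any $R$ of these vectors form a basis of $\mathbb R^R$. Define $u$ in the same way from $P$.

Suppose that $\Gamma_R(W)<2^R$. Then $Q(W,\dots,W^{(R-1)})\equiv0$ for a nonzero polynomial $Q$ of degree $D\le R$. Continuing this identity along the loops gives

$$
Q\Big(u+\sum_a\sigma_au_a\Big)=0\qquad\forall\sigma\in\{-1,1\}^{\mathcal A}. \tag{9}
$$

Let $Q_D$ be the homogeneous part of $Q$ of degree $D$. The directions in which a nonconstant polynomial has identically zero derivative form a proper subspace, which contains at most $R-1$ of the $u_a$. Since $(D-1)+(R-1)<2R$, we can successively choose distinct $a_1,\dots,a_D$ such that

$$
\partial_{u_{a_1}}\cdots\partial_{u_{a_D}}Q_D
$$

is a nonzero constant.

Multiply (9) by $\sigma_{a_1}\cdots\sigma_{a_D}$ and sum over these $D$ signs, keeping the others fixed. The sum is a finite difference of order $D$, and it equals $2^D$ times that constant. This contradicts (9). ∎

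**Lemma 6.** *Let $0<\varepsilon\le1$, $q\ge2$, $R=2^{q-1}$, and $2q+7\le\varepsilon n/6$. There are nonempty open sets*

$$
\mathcal O\subset\{M\in\mathcal M(\varepsilon):|M_{ij}|<(1+\varepsilon)/n\ \ \forall i\neq j\},\qquad U\subset\mathbb R^n,
$$

*and a vector $e\in\mathbb R^n$, such that $V_M(x,1)$ is analytic on $\mathcal O\times U$ and, for every $(M,x)\in\mathcal O\times U$, the function $\theta\mapsto V_M(x+\theta e,1)$ has $\Gamma_R\ge2^{R/2}$ near $\theta=0$.*

The proof, in Appendix B.2, combines Lemmas 3, 4(a) and 5. The semialgebraicity from Proposition 2 is what allows us to differentiate the limit in Lemma 3.

### 3.4 Exact formulas and exact solvers

We use the following form of quantifier elimination, due to Basu, Pollack and Roy [5]. Suppose that a set is defined by $\omega$ blocks of quantifiers, each on at most $N$ real variables, followed by a Boolean combination of polynomial inequalities of degree at most $d\ge2$. Then it has a quantifier-free description by polynomials of degree at most $d^{(C_0N)^\omega}$, where $C_0$ is an absolute constant. This bound does not depend on the number of polynomials.

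*Proof of Proposition 3.* Take $q=\lfloor\varepsilon n/12\rfloor-4$. For $K\ge72$, Lemma 6 applies, and $R\ge2^{\varepsilon n/12-6}$. Let $\mathcal O$, $U$ and $e$ be given by that lemma.

For statement 1, choose $x\in U'$ such that $Q(x,\cdot)\not\equiv0$. Then $(\theta,c)\mapsto Q(x+\theta e,c)$ is a nonzero polynomial. Lemmas 4(c) and 6 give

$$
\log\deg Q\ge R/6-\log(2R^2).
$$

For statement 3, restrict the chain to a segment $x+\theta e$ in $U'$ and adjoin $\theta$ as an unknown. Lemmas 4(b) and 6 give $(N+1)\log(R^2d)\ge R/2$. Hence

$$
N\log d\ge\frac{R}{4(2\log R+1)} .
$$

In both cases, the right-hand side is at least $2^{\varepsilon n/13}$ if $K$ is large enough.

For statement 2, replace each infimum in the formula by $\exists$ and each supremum by $\forall$, and apply these quantifiers to the condition $F<c$. This defines a set $S\subset\mathbb R^{n+1}$ such that, for $x\in U'$,

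$$
g(x)<c\ \Longrightarrow\ (x,c)\in S\ \Longrightarrow\ g(x)\le c .
$$

So the graph of $g$ over $U'$ lies in the boundary of $S$. By quantifier elimination, it is covered by the zero sets of finitely many nonzero polynomials of degree at most $d^{(C_0N)^\omega}$. Since $g$ is continuous, one of them vanishes on the graph over a nonempty open subset of $U'$. Statement 1 now applies. ∎

**Corollary 1.** *Let $N_\omega(n,\varepsilon)$ be the least $N$ such that $V_M(\cdot,1)$ has a formula of type $(\omega,N,3)$ on $\mathbb R^n$ for every $M\in\mathcal M(\varepsilon)$. There are absolute constants $c,C>0$ such that, for $K/n\le\varepsilon\le1$ and $\omega\geq1$,*

$$
c\,2^{\varepsilon n/(13\omega)}\ \le\ N_\omega(n,\varepsilon)\ \le\ C\,n^2\,9^{3\varepsilon n/\omega}.
$$

*The upper bound holds for all $0<\varepsilon\le1$. In particular, if $\varepsilon$ and $\omega$ depend on $n$, then $N_\omega(n,\varepsilon)$ is polynomially bounded if and only if $\varepsilon n/\omega=O(\log n)$.*

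*Proof.* The lower bound is statement 2 of Proposition 3. The upper bound follows from Proposition 2, with $\ell=\lfloor\omega/2\rfloor\ge\omega/3$ when $\omega\ge2$. ∎

Next, we consider solvers like the one for quadratic initial costs in [7]. An *exact solver* is a computation tree over the reals. Each step loads a constant or an input coordinate, branches on the sign of an earlier result, or applies one of $+,-,\times,\div,\sqrt{\ },\exp,\log,\sin,\cos$ to earlier results. For $M=I$, the solver of [7] takes $\Theta(n)$ steps.

**Corollary 2.** *In the setting of Proposition 3, let $M\in\mathcal O$. If an exact solver computes $V_M(x,1)$ for all $x\in U$ in at most $T$ steps, then $2T\log(3T)\ge2^{\varepsilon n/13}$.*

*Proof.* An analytic function on a ball is either identically zero or of one strict sign on a smaller ball. Apply this successively at each branch and each square root. We obtain a ball in $U$ on which the solver follows a single path and all results are analytic.

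To these results, adjoin the reciprocals of all denominators, of all nonzero square roots, and of all arguments of logarithms. Also adjoin the companion cosine or sine at each trigonometric step. By the chain rule, we get a Noetherian chain of length at most $2T$, and each step raises its degree by at most 3. Statement 3 of Proposition 3 completes the proof. ∎

## 4 Conclusion

For problem (1), the Lax-Oleinik-type formula of [7] extends with $O(n^2)$ variables to diagonally dominant cost matrices. It extends with polynomially many variables to a Frobenius ball of radius $O(\sqrt{\log n/n})$ about the identity. No ball of larger order admits such an extension by formulas of bounded degree with a bounded number of infima and suprema. On a ball of fixed radius at most 1, formulas with polynomially many variables exist again with $\Theta(n/\log n)$ alternations, and this many are necessary.

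These are worst-case results about exact representation. They do not restrict time discretization or other approximate methods, and they do not cover formulas that contain integrals or minimizations over functions. Our proof gives no estimate of the size of the open sets $\mathcal O$ and $U$. It would be interesting to find the best constants in the exponents, and to decide whether the lower bound persists for a fixed banded pattern of coefficients that do not depend on $n$.

## Appendix A. Some computations for the last fit

We complete the proof of Lemma 2. Let $f=f_m$ be given by (6).

**Local coordinates.** The cells of level $q+1$ have length $3h$. Since $f'$ is symmetric about $s=\frac12$, it suffices to treat the $2^q$ cells that are left halves of cells of level $q$. The other cells are their mirror images. The centers of the left halves are $\frac12+\frac32ah$, where $a$ runs through a set $\mathcal A$ of $2^q$ odd integers.

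Fix such a cell and use the coordinate $\xi=s-(\frac12+\frac32ah+\frac h2)$. The cell becomes $[-2h,h]$, and it meets $E_q^1$ in $[0,h]$. It meets $E_{q+1}^\theta$ in an interval $J$ of length $\theta h$ with center

$$
z=\tfrac32ah(\theta-1)-\tfrac h2 .
$$

At $\theta=1$, we have $J=[-h,0]$. Subtracting a constant from $f$ on this cell, we may write

$$
f(\xi)=\xi+\max(\xi,0)-2\,|J\cap(-\infty,\xi]| .
$$

Put $\mu=2\theta h$. For $\theta$ close to 1, we have $f=\xi$ on $[-2h,-\frac54h]$ and $f=2\xi-\mu$ on $[\frac14h,h]$.

**The pool.** Consider a level $\lambda$ such that $\lambda$ and $(\lambda+\mu)/2$ lie in the interiors of these two intervals, respectively. Then $f$ equals $\lambda$ at both points, and integration by parts gives

$$
\int_\lambda^{(\lambda+\mu)/2}(\lambda-f)\,d\xi=\int_\lambda^{(\lambda+\mu)/2}\xi f'\,d\xi=\frac{(\lambda+\mu)^2}{4}-\frac{\lambda^2}{2}-\mu z=\rho^2-\frac{(\lambda-\mu)^2}{4}, \tag{10}
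$$

where $\rho>0$ is defined by

$$
\rho^2=\frac{\mu^2}{2}-\mu z=h^2\,\theta\big(3+(2-3a)(\theta-1)\big).
$$

The integral vanishes for $\lambda=\mu-2\rho$, which gives the interval $[\mu-2\rho,\ \mu-\rho]$. At $\theta=1$, its endpoints are

$$
(2-2\sqrt3)h\in(-2h,-\tfrac54h)\qquad\text{and}\qquad(2-\sqrt3)h\in(\tfrac14h,h).
$$

For small $\eta$, these inclusions persist for all $\theta\in\Theta$ and all cells. The function $f$ is nonincreasing on $J$ and increasing on the rest of the cell. So these intervals and their mirror images are pools. Lemma 1(c) then gives $y_m$, which has slopes at most 2 and satisfies $y_m(0)=0$.

**The cost.** Let

$$
H(\lambda)=\frac12\int_\lambda^{(\lambda+\mu)/2}(f-\lambda)^2\,d\xi=\frac{(-\frac54h-\lambda)^3}{6}+\frac{(\lambda+\mu-\frac12h)^3}{12}+\frac12\int_{-5h/4}^{h/4}(f-\lambda)^2\,d\xi .
$$

The right endpoint of $J$ is $\frac h2(3a+1)(\theta-1)$, whose sign is fixed for $\theta>1$. Thus the breakpoints of $f$ are affine in $\theta$ and keep their order on $\Theta$, and the slopes between them are constant. The right-hand side is therefore a polynomial in $(\lambda,\theta)$, and we use it to define $H$ for all $\lambda$.

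By (10), $H'(\lambda)=\rho^2-(\lambda-\mu)^2/4$. Hence the pool contributes

$$
H(\mu-2\rho)=H(\mu)-\tfrac43\rho^3
$$

to $G(f_m;y_m)$, where $H(\mu)$ is a polynomial in $\theta$. Its mirror image contributes the same amount.

Finally, $f_m\ge-\frac23\theta>\beta_m-2$. By Lemma 1(a), $\tilde y_m\equiv\beta_m-2$. The breakpoints of $f_m$ keep their order, so $G(f_m;\tilde y_m)$ is a polynomial in $\theta$. Summing over the pools gives (5). ∎

## Appendix B. Proofs of the convergence results

### B.1 Proof of Lemma 3

Fix $\theta\in\Theta$ and let $\delta$ be small. By (8), $M^\delta\in\mathcal M(1)$. Let $\gamma$ be optimal for $x^\delta(\theta)$. The first three steps apply equally to $\tilde x^\delta(\theta)$.

**The last $r$ coordinates.** Feasibility gives $\gamma_l(s)\ge1+s$ for $l>m$. For $k\le m$, it gives $|\gamma_k|\le3+O(\delta)$, and so $|\nu_k\gamma_k|\le4$. Hence

$$
(M^\delta\gamma)_l\ge1-\frac{4m}{r}>0,\qquad p_l(0)=\gamma_l(0)-1\ge0 .
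$$

Thus $p_l>0$ on $(0,1]$. By (2), $\gamma_l(s)=1+s$.

**The reduced problem.** For $k\le m$, write $\gamma_k=1+s-\delta^kY_k$, and put $Y_0=1+s$. The constraints become

$$
Y_k(1)=\beta_k,\qquad0\le Y_k'\le2\delta^{-k}. \tag{11}
$$

Let $F_k=\sum_{0\le j<k}c_{kj}Y_j$. By (7), $(M^\delta\mathbf 1)_k=c_{k0}\delta^k$ for $k\le m$. Expanding the cost in (1) gives a constant, independent of the terminal position, plus

$$
\mathcal J(Y)=\sum_{k=1}^m\delta^{2k}\Big(\tfrac12\|Y_k\|^2+\tfrac12Y_k(0)^2-\langle F_k,Y_k\rangle\Big). \tag{12}
$$

Here norms and inner products are those of $L^2(0,1)$.

**Convergence of the minimizers.** Let $Y$ minimize (12) subject to (11). Varying only its $k$-th component, we see that $Y_k$ minimizes $G(F_k+g_k;\cdot)$ subject to (11), where

$$
g_k=\sum_{j>k}c_{jk}\delta^{2(j-k)}Y_j .
$$

The fit $y_k$ has slopes at most 2. It therefore satisfies (11) and minimizes $G(f_k;\cdot)$ over the same convex set. Put

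$$
e_k=\big(\|Y_k-y_k\|^2+|Y_k(0)-y_k(0)|^2\big)^{1/2},\qquad E=\max_ke_k .
$$

Adding the two variational inequalities gives $e_k^2\le\langle F_k+g_k-f_k,\,Y_k-y_k\rangle$. Consequently,

$$
e_k\le C\sum_{1\le j<k}e_j+C\delta^2(1+E),
$$

with $C$ independent of $\delta$. Induction on $k$ gives $E\le C'\delta^2(1+E)$, and so $E=O(\delta^2)$.

Let $\tilde Y$ be the minimizer for $\tilde x^\delta(\theta)$. The same argument shows that $\tilde Y_k\to y_k$ for $k<m$ and $\tilde Y_m\to\tilde y_m$, in the same norm.

**The difference of the values.** We can write

$$
\mathcal J(Y)=\mathcal J_0(Y_1,\dots,Y_{m-1})+\delta^{2m}G(F_m;Y_m).
$$

The two problems have the same constraints on their first $m-1$ components. So $(\tilde Y_1,\dots,\tilde Y_{m-1},Y_m)$ is admissible in the first problem, and $(Y_1,\dots,Y_{m-1},\tilde Y_m)$ is admissible in the second. With $\tilde F_m$ defined from $\tilde Y$, it follows that

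$$
G(F_m;Y_m)-G(F_m;\tilde Y_m)\ \le\ \frac{\mathcal J(Y)-\mathcal J(\tilde Y)}{\delta^{2m}}\ \le\ G(\tilde F_m;Y_m)-G(\tilde F_m;\tilde Y_m).
$$

Both bounds tend to $W(\theta)$. ∎

### B.2 Proof of Lemma 6

We use three standard facts about semialgebraic functions [6].

- Such a function on an open set is analytic outside the zero set of a nonzero polynomial.
- Its derivatives are semialgebraic where they exist.
- The fibers of a semialgebraic family of sets have a uniformly bounded number of connected components.

Write $V_M(x)=V_M(x,1)$. By Proposition 2, there is a nonzero polynomial $Z(M,x)$ such that $V$ is analytic on the part of $\mathcal M(1)\times\mathbb R^n$ where $Z\ne0$.

**A sequence of problems.** Let $m=2q+7$ and $r=n-m$. Since $m\le\varepsilon n/6$, we have $m/r\le\varepsilon/5$. Thus

$$
r\ge5m,\qquad \frac{2m}{r}<\varepsilon,\qquad\frac1r<\frac{1+\varepsilon}{n}.
$$

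By (8), $M^\delta$ satisfies both required bounds on the matrix for small $\delta$.

Take a sequence $\delta_j\to0$, and let $e^j=\frac{d}{d\theta}x^{\delta_j}(\theta)$. Choose $(M^j,x^j,\tilde x^j)$ close to $(M^{\delta_j},x^{\delta_j}(0),\tilde x^{\delta_j}(0))$ so that $M^j$ still satisfies both bounds and

$$
Z(M^j,x^j)\,Z(M^j,\tilde x^j)\ne0 .
$$

The function $V$ is uniformly continuous on compact sets. By Lemma 3, we can make these perturbations so small that

$$
W_j(\theta):=\delta_j^{-2m}\big(V_{M^j}(x^j+\theta e^j)-V_{M^j}(\tilde x^j+\theta e^j)\big)\longrightarrow W(\theta)\qquad\forall\theta\in\Theta .
$$

**Convergence of derivatives.** The $W_j$ belong to a single semialgebraic family, parametrized by $(M,x,\tilde x,e,\delta)$. The polynomial $Z$ does not vanish identically on either of the two lines. Hence a number of points bounded independently of $j$ cuts $\Theta$ into intervals with two properties: $Z$ is nonzero along both lines, and each of $W_j,W_j',\dots,W_j^{(R+1)}$ has constant sign.

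One of these intervals has length bounded below independently of $j$. After passing to a subsequence, both properties hold on a fixed open interval $\Theta'$.

On $\Theta'$, each $W_j^{(i)}$ with $i<R$ is convex or concave. Its derivative at a point therefore lies between its left and right difference quotients. Since $W$ is smooth, induction on $i$ shows that $W_j^{(i)}\to W^{(i)}$ pointwise on $\Theta'$ for all $i<R$.

**Conclusion.** By Lemma 5, the $2^R$ products of derivatives of $W$ are linearly independent on $\Theta'$. Their values at suitable $2^R$ points thus form an invertible matrix. The same holds for $W_j$ when $j$ is large, so $\Gamma_R(W_j)=2^R$ on $\Theta'$.

Fix such a $j$, and let $e=e^j$. By Lemma 4(a), for some $\bar x\in\{x^j,\tilde x^j\}$, the function $\theta\mapsto V_{M^j}(\bar x+\theta e)$ has $\Gamma_R\ge2^{R/2}$ on $\Theta'$. This is witnessed by a nonzero minor formed from values at finitely many points. Choose a compact interval $\Theta''\subset\Theta'$ that contains these points in its interior.

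For all $(M,x)$ near $(M^j,\bar x)$, we still have $Z(M,x+\theta e)\ne0$ on $\Theta''$, and the minor is still nonzero. So $\theta\mapsto V_M(x+\theta e)$ is analytic on $\Theta''$ and has $\Gamma_R\ge2^{R/2}$ on every subinterval. Fix $\theta_0$ in the interior of $\Theta''$. Sufficiently small neighborhoods $\mathcal O$ of $M^j$ and $U$ of $\bar x+\theta_0e$ have the required properties. ∎
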